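# Global Convexification of Power Flow Equations with the Fewest Voltmeters and Line Flow Meters

Claude

*Autonomous unpublished manuscript*

**Abstract—** The power flow equations can be relaxed to a semidefinite program (SDP) whose linear objective is fixed before the data are seen. Such a program is known to recover the voltage vectors near the flat profile, and simulations suggest that redundant specifications enlarge this region. We ask how many specifications are needed to recover a dense set of voltage vectors, with no restriction on angles or magnitudes. We answer this exactly when the specifications come from voltmeters and from line flow meters that report both active and reactive power. For every connected $n$-bus network, the minimum number of real specifications is $2n-2+\gamma$, where $\gamma$ is the domination number of the network. Trace minimization attains this number, and no other linear objective succeeds with fewer. If $r$ fixed objectives are minimized in succession, the minimum is $2n-2+\gamma_r$, where $\gamma_r$ is the distance-$r$ domination number. We also characterize the successful placements that use $n-1$ flow meters. The count can be lowered if injection meters are allowed, or if only voltages with bounded magnitude ratios must be recovered.

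## I. INTRODUCTION

The state of an $n$-bus power network is a vector $\mathbf V\in\mathbb C^n$ of complex voltages, defined up to a common phase. Squared magnitudes, line flows and injections are Hermitian forms in $\mathbf V$. The general power flow problem is therefore to solve

$$\langle \mathbf V\mathbf V^*,\mathbf M_i\rangle=X_i,\qquad i=1,\dots,m,\tag{1}$$

for given real specifications $X_1,\dots,X_m$. There are $2n-1$ real unknowns. This paper studies how much larger $m$ must be for one convex program to solve (1) at essentially every state.

### A. Semidefinite Programming Relaxation

Madani, Lavaei and Baldick [1] replace (1) by

$$\begin{aligned}\underset{\mathbf W\in\mathbb H^n}{\text{minimize}}\quad&\langle\mathbf W,\mathbf M\rangle\\ \text{subject to}\quad&\langle\mathbf W,\mathbf M_i\rangle=X_i\quad(i=1,\dots,m),\qquad\mathbf W\succeq0.\end{aligned}\tag{2}$$

The matrix $\mathbf M$ may depend on the network and on which quantities are specified, but not on the values $X_i$. A vector $\mathbf V$ is *recoverable* if $\mathbf V\mathbf V^*$ is the unique solution of (2) for the data generated by $\mathbf V$. The set of such vectors is denoted by $\mathcal M_V(\mathbf M)$.

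For the classical nodal specifications, [1] shows that $\mathcal M_V(\mathbf M)$ contains a neighborhood of the all-ones vector $\mathbf 1_n$ whenever $\mathbf M\succeq0$ has null space spanned by $\mathbf 1_n$. This local theory is extended to noisy data in [2], and a general local theory for quadratic programs is given in [3]. The simulations in [1] show that extra specifications raise the success rate. They leave open how much redundancy makes $\mathcal M_V(\mathbf M)$ fill the whole space, and how much of that redundancy a well-designed $\mathbf M$ can save.

### B. Recovery Far from the Flat Profile

The closest earlier results assume that every voltage magnitude is known. Zhang, Madani and Lavaei [4] use all $n$ magnitudes and the active flows on a spanning tree. They obtain recovery when the angle across each tree line lies in a prescribed half circle. Guzel, McRae and Zhang [5] recover arbitrary angles by a spectral method, from all magnitudes and an observable set of complex powers. This takes at least $3n-2$ real numbers.

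Similarly, a rank-one positive semidefinite matrix without zero entries is the only positive semidefinite completion of its diagonal and its entries on a connected graph [6], [7]. Without the diagonal, Cosse and Demanet [8] observe that nuclear norm minimization can fail, and they pass to a relaxation of higher order.

We know of no earlier lower bound for (2) that exceeds the dimension count $2n-1$ and holds for every objective.

### C. Contributions

We consider *voltmeters*, which give one real specification each, and *line flow meters*, which give two each. For these meters, we prove that the least $m$ for which some $\mathcal M_V(\mathbf M)$ is dense in $\mathbb C^n$ equals $2n-2+\gamma$. This is at most $5n/2-2$. With no objective, the least $m$ is $3n-2$. An objective is thus worth exactly $n-\gamma$ specifications. Both statements are cases of an exact trade-off between redundancy and the number of successive SDPs.

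The main work is the lower bound. It covers all placements of these meters, including those with cycles, and all Hermitian objectives, including dense and indefinite ones. It is a limitation of relaxations with fixed objectives and does not assert that (1) is computationally hard. It also uses voltage vectors with widely different magnitudes, which Theorem 4 shows to be unavoidable.

Domination is familiar from the placement of phasor measurement units [9], where it expresses observability. Its role here is different. One voltmeter and $n-1$ suitably placed flow meters already determine every state with nonzero voltages, so the remaining $\gamma-1$ specifications are needed only for convexification.

### D. Notations

$\mathbb H^n$ is the space of Hermitian matrices, with $\langle\mathbf A,\mathbf B\rangle=\operatorname{trace}\{\mathbf A^*\mathbf B\}$. A bar denotes complex conjugation and a star the conjugate transpose. The standard basis vectors are $\mathbf e_1,\dots,\mathbf e_n$. We write $\mathbb C^n_\times$ for the set of vectors with no zero entry. For a graph $\mathcal H$, the subgraph induced by a vertex set $\mathcal X$ is $\mathcal H[\mathcal X]$.

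## II. PRELIMINARIES

The network is a connected graph $\mathcal G$ on a set $\mathcal N$ of $n\ge2$ buses. A voltmeter at bus $k$ reports $|V_k|^2$. A flow meter at the end $i$ of a line between $i$ and $j$ is represented by an arc $e=(i\to j)$. It reports the complex power

$$V_i\,\overline{(\alpha_eV_i-\beta_eV_j)},$$

where $\alpha_e$ and $\beta_e$ are known nonzero constants. This model allows losses, line charging and transformers. Put $\tau_e=\overline{\alpha_e/\beta_e}$. For a series impedance, $\tau_e=1$.

A *placement* consists of a set $\mathcal S$ of buses with voltmeters and a family $\mathcal F$ of arcs. It provides $m=|\mathcal S|+2|\mathcal F|$ specifications. Its *meter graph* is the multigraph $\mathcal H=(\mathcal N,\mathcal F)$. The terms neighbor, connected, cycle and tree ignore directions. In particular, two arcs with the same pair of ends form a cycle.

We call $\mathbf W$ *feasible for* $\mathbf V$ if it satisfies the constraints of (2) for the data generated by $\mathbf V$. For a placement, this means that $\mathbf W\succeq0$ and that $\mathbf K=\mathbf W-\mathbf V\mathbf V^*$ satisfies

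$$K_{kk}=0\quad(k\in\mathcal S),\qquad K_{ij}=\tau_eK_{ii}\quad(e=(i\to j)\in\mathcal F).\tag{3}$$

**Definition 1:** Let $r\ge0$. The objectives $\mathbf M^{(1)},\dots,\mathbf M^{(r)}\in\mathbb H^n$ *recover* $\mathbf V$ if, for every $\mathbf W\ne\mathbf V\mathbf V^*$ feasible for $\mathbf V$, the list

$$\langle\mathbf W-\mathbf V\mathbf V^*,\mathbf M^{(\ell)}\rangle,\qquad\ell=1,\dots,r,$$

has a nonzero entry and its first nonzero entry is positive.

Equivalently, one solves $r$ SDPs, each over the optimal set of the preceding one, and only $\mathbf V\mathbf V^*$ remains. The case $r=1$ is problem (2). The case $r=0$ requires the feasible set to be a single point.

**Definition 2:** A placement is *$r$-complete* if some sequence of $r$ objectives recovers every vector in a dense subset of $\mathbb C^n$.

If a placement is not $r$-complete, then every sequence of $r$ objectives fails on a nonempty open set.

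**Lemma 1:** Let $\mathbf W$ be feasible for $\mathbf V\in\mathbb C^n_\times$, and put $\delta_k=W_{kk}-|V_k|^2$. For each arc $e=(i\to j)$, define

$$\rho_e=V_j/V_i,\qquad\sigma_e=2\operatorname{Re}\{\tau_e\rho_e\}-|\rho_e|^2,\qquad s_e=\delta_j-\sigma_e\delta_i .$$

Then $s_e\ge0$. If $\mathcal H$ is connected, $\mathcal S\ne\emptyset$ and every $s_e$ vanishes, then $\mathbf W=\mathbf V\mathbf V^*$.

*Proof:* The vector $\mathbf x_e=\mathbf e_j-\bar\rho_e\mathbf e_i$ is orthogonal to $\mathbf V$. By (3),

$$0\le\mathbf x_e^*\mathbf W\mathbf x_e=\mathbf x_e^*\mathbf K\mathbf x_e=s_e .$$

If $s_e=0$, then $\mathbf W\mathbf x_e=0$. When $\mathcal H$ is connected, the vectors $\mathbf x_e$ span the orthogonal complement of $\mathbf V$. Hence $\mathbf W$ is a multiple of $\mathbf V\mathbf V^*$, and any voltmeter shows that the multiple is 1. ∎

## III. MAIN RESULTS

### A. Minimum Number of Specifications

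Let $\gamma_r(\mathcal G)$ be the least size of a set of buses such that every bus is within distance $r$ of that set. Thus $\gamma_0=n$, and $\gamma_1=\gamma$ is the domination number.

**Theorem 1:** For every connected network, all nonzero line constants and every $r\ge0$, the minimum number of real specifications in an $r$-complete placement of voltmeters and line flow meters is

$$2n-2+\gamma_r(\mathcal G).\tag{4}$$

Within this class of placements, the theorem has the following consequences.

- One SDP needs at most $5n/2-2$ specifications, because $\gamma\le n/2$ for every connected graph with $n\ge2$ [10].
- If each bus has at most $\Delta$ lines, then $\gamma\ge n/(\Delta+1)$. For fixed $\Delta$, the redundancy needed by one SDP therefore grows linearly with $n$.
- An $r$-complete placement with $m=2n-1$ exists if and only if $\mathcal G$ has radius at most $r$.
- Computing the minimum for $r=1$ is NP-hard, since computing $\gamma$ is NP-hard [11].

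### B. Complete Placements

Theorem 1 follows from a sufficient condition and a necessary condition. All proofs are given in Subsection III-C.

**Assumption 1:** The meter graph is connected, and every bus can be reached from $\mathcal S$ by a directed path with at most $r$ arcs.

Let $d(k)$ be the length of a shortest directed path from $\mathcal S$ to $k$.

**Theorem 2:** Under Assumption 1, the objectives

$$\mathbf M^{(\ell)}=\sum_{k:\,d(k)=\ell}\mathbf e_k\mathbf e_k^*,\qquad\ell=1,\dots,r,$$

recover every $\mathbf V\in\mathbb C^n_\times$. For $r=1$, so does the identity matrix, and so does some $\mathbf M\succeq0$ whose null space is spanned by $\mathbf 1_n$.

The last statement shows that the minimum (4) is attained within the class of objectives proposed in [1].

**Theorem 3:** Suppose that a placement is $r$-complete, and let $\nu=|\mathcal F|-n+1$.

i) The meter graph is connected, and $|\mathcal S|+2\nu\ge\gamma_r(\mathcal G)$.

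ii) If $\nu=0$, then Assumption 1 holds.

A placement with $n-1$ flow meters is therefore $r$-complete if and only if it satisfies Assumption 1. In particular, it matters at which end of a line a meter is installed.

If magnitude ratios are bounded in advance, redundancy can be exchanged for geometrically decreasing weights.

**Theorem 4:** Suppose that $\mathcal S$ is a single bus and that $\mathcal H$ is a tree directed away from it, so that $m=2n-1$. Given $\kappa\ge1$, choose $b\ge1$ such that

$$\sum_{e\text{ leaving }k}(2|\tau_e|\kappa+\kappa^2)\le b\qquad\text{for every bus }k.$$

Then the diagonal objective with entries $\mu_k=(4b)^{-d(k)}$ recovers every $\mathbf V\in\mathbb C^n_\times$ that satisfies $|V_j|\le\kappa|V_i|$ on each arc $i\to j$.

Example 2 shows that a diagonal objective cannot avoid exponentially spread weights on a feeder, even at unit magnitudes.

### C. Proofs

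For the lower bound, we construct feasible matrices of higher rank that compete with $\mathbf V\mathbf V^*$. Averaging over phases reduces an arbitrary objective to one number per bus. We then show that each objective can act only on one further layer of buses around those already determined.

Enlarging unspecified diagonal entries is a standard way to obtain completions of high rank [12]. Here (3) forces off-diagonal entries to move with the diagonal, and cycles of meters can block the motion. The next definition excludes such cycles.

**Definition 3:** A set $\mathcal U\subseteq\mathcal N\setminus\mathcal S$ is *loose* if $\mathcal H[\mathcal U]$ has no cycle and no bus of $\mathcal U$ is joined by two arcs to the same component of $\mathcal H[\mathcal N\setminus\mathcal U]$.

Fix a nonempty loose set $\mathcal U$. Partition $\mathcal N$ into *blocks*, namely the components of $\mathcal H[\mathcal N\setminus\mathcal U]$ and the singletons $\{u\}$ with $u\in\mathcal U$. There are at least two blocks, and any two are joined by at most one arc. The arcs between different blocks are exactly those with an end in $\mathcal U$.

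Let $\mathbf V\in\mathbb C^n_\times$, and let $\delta\in\mathbb R^n$ be supported on $\mathcal U$. Define $\mathbf K(\mathbf V,\delta)\in\mathbb H^n$ by $K_{kk}=\delta_k$ and, for $a\ne b$,

$$K_{ab}=\begin{cases}0,&a,b\text{ lie in the same block},\\[2pt]-V_a\bar V_b,&\text{their blocks are distinct and not joined},\\[2pt]\tau_e\delta_i\dfrac{V_a\bar V_b}{V_i\bar V_j},&e=(i\to j)\text{ leads from the block of }a\text{ to that of }b.\end{cases}\tag{5}$$

The remaining entries are fixed by Hermitian symmetry.

Put $w_k=|V_k|^2+\delta_k$. The pair $(\mathbf V,\delta)$ is *admissible* if every $w_k$ is positive and

$$|V_i\bar V_j+\tau_e\delta_i|<\frac{\sqrt{w_iw_j}}{n}\tag{6}$$

for each arc $e=(i\to j)$ with an end in $\mathcal U$. It is *strongly admissible* if this remains true with the left side replaced by $|V_i||V_j|+|\tau_e||\delta_i|$. Both conditions are open, and the second does not involve the phases of $\mathbf V$.

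Finally, for each bus $u$, define

$$\mathbf D_u=\mathbf e_u\mathbf e_u^*+\sum_{e=(u\to j)}\big(\tau_e\mathbf e_u\mathbf e_j^*+\bar\tau_e\mathbf e_j\mathbf e_u^*\big).$$

This matrix does not depend on $\mathcal U$.

**Lemma 2:**

i) If $(\mathbf V,\delta)$ is admissible, then $\mathbf W=\mathbf V\mathbf V^*+\mathbf K(\mathbf V,\delta)$ is feasible for $\mathbf V$ and has rank at least two.

ii) For fixed $\delta$ and fixed magnitudes $|V_k|$, the average of $\mathbf K(\mathbf V,\delta)$ over independent uniform phases is $\sum_{u\in\mathcal U}\delta_u\mathbf D_u$.

*Proof:* i) The voltmeter equations in (3) hold because $\mathcal U\cap\mathcal S=\emptyset$. For an arc inside a block, both sides of the flow equation vanish. For an arc between blocks, take $a=i$ and $b=j$ in (5).

Associate a vector $\mathbf z_B$ with each block $B$. If $B=\{u\}$ with $u\in\mathcal U$, let $\mathbf z_B=\sqrt{w_u}\,\mathbf e_u$. Otherwise let $\mathbf z_B=\sum_{k\in B}V_k\mathbf e_k$. Then (5) gives

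$$\mathbf W=\sum_{B,B'}\Gamma_{BB'}\,\mathbf z_B\mathbf z_{B'}^*,$$

where $\Gamma$ is Hermitian with unit diagonal. Its entry is zero for distinct blocks that are not joined. If $e=(i\to j)$ leads from $B$ to $B'$, then

$$\Gamma_{BB'}=\frac{V_i\bar V_j+\tau_e\delta_i}{(\mathbf z_B)_i\,\overline{(\mathbf z_{B'})_j}}.$$

The denominator has modulus $\sqrt{w_iw_j}$, so (6) gives $|\Gamma_{BB'}|<1/n$. Hence $\Gamma$ is strictly diagonally dominant and positive definite. The vectors $\mathbf z_B$ are nonzero and have disjoint supports. Therefore $\mathbf W\succeq0$, and its rank is the number of blocks.

ii) The entries in the second line of (5) average to zero. An entry in the third line vanishes unless $i\in\mathcal U$. In that case $a=i$, and the entry is $\tau_e\delta_i\bar V_b/\bar V_j$. Its average is $\tau_e\delta_i$ if $b=j$ and zero otherwise. ∎

Since $\mathcal H[\mathcal U]$ has no cycle, we can choose exponents $\eta_u\in(1,2)$, for $u\in\mathcal U$, such that $\eta_i>\eta_j$ on every arc $i\to j$ inside $\mathcal U$. Consider the pairs

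$$|V_u|=\varepsilon,\quad\delta_u=\varepsilon^{\eta_u}\quad(u\in\mathcal U),\qquad\quad|V_k|=1\quad(k\notin\mathcal U).\tag{7}$$

**Lemma 3:** For all sufficiently small $\varepsilon>0$:

i) The pairs (7) are strongly admissible.

ii) If $v$ and all its neighbors in $\mathcal H$ belong to $\mathcal U$, these pairs remain strongly admissible when the values at $v$ are changed to $|V_v|=1$ and $\delta_v=\pm\varepsilon$.

*Proof:* It suffices to show that the two ratios

$$\frac{|V_i||V_j|}{\sqrt{w_iw_j}},\qquad\frac{|\delta_i|}{\sqrt{w_iw_j}}\tag{8}$$

tend to zero for each arc $i\to j$ with an end in $\mathcal U$.

i) Put $\eta_k=0$ for $k\notin\mathcal U$, so that $w_k\ge\varepsilon^{\eta_k}$ for all $k$. We always have $|V_k|/\sqrt{w_k}\le1$, and for $k\in\mathcal U$ this quotient is at most $\varepsilon^{1-\eta_k/2}$. Thus the first ratio tends to zero. The second ratio is zero if $i\notin\mathcal U$. Otherwise it is at most $\varepsilon^{(\eta_i-\eta_j)/2}$, and this exponent is positive.

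ii) Only arcs at $v$ are affected, and $w_v\to1$. The other end $u$ of such an arc lies in $\mathcal U\setminus\{v\}$, so the first ratio is $O(\varepsilon^{1-\eta_u/2})$. The second ratio is $O(\varepsilon^{\eta_u/2})$ for $u\to v$ and $O(\varepsilon^{1-\eta_u/2})$ for $v\to u$. ∎

For the next two lemmas, fix objectives $\mathbf M^{(1)},\dots,\mathbf M^{(r)}$ that recover a dense set. Define the *price* of bus $u$ at stage $\ell$ as the real number

$$p_u^{(\ell)}=\langle\mathbf D_u,\mathbf M^{(\ell)}\rangle.$$

For $0\le q\le r$, call a set of buses *$q$-free* if $p_u^{(\ell)}=0$ for each of its buses $u$ and all $\ell\le q$. Every set is $0$-free.

**Lemma 4:** Let $\mathcal U$ be nonempty, loose and $q$-free. Then $q<r$, and

$$\langle\mathbf K(\mathbf V,\delta),\mathbf M^{(q+1)}\rangle\ge0\tag{9}$$

for every admissible pair. For every strongly admissible pair,

$$\sum_{u\in\mathcal U}\delta_u\,p_u^{(q+1)}\ge0.\tag{10}$$

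*Proof:* Let $\varphi_\ell(\mathbf V,\delta)=\langle\mathbf K(\mathbf V,\delta),\mathbf M^{(\ell)}\rangle$. By (5), this function is real analytic on the connected set $\mathbb C^n_\times\times\mathbb R^{\mathcal U}$.

Suppose that $\ell\le r$ and that $\varphi_1,\dots,\varphi_{\ell-1}$ vanish identically. By Definition 1 and Lemma 2(i), $\varphi_\ell\ge0$ at each admissible pair whose vector $\mathbf V$ is recovered. Such pairs are dense among the admissible pairs. By continuity, $\varphi_\ell\ge0$ at all admissible pairs.

Suppose also that $\ell\le q$. By Lemma 2(ii), the phase average of $\varphi_\ell$ is $\sum_u\delta_up_u^{(\ell)}=0$. The set of strongly admissible pairs is invariant under changes of phase, and $\varphi_\ell$ is continuous and nonnegative on it. Hence $\varphi_\ell$ vanishes on that set. The set is open, and it is nonempty by Lemma 3(i). By analyticity, $\varphi_\ell$ vanishes identically.

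By induction, $\varphi_1,\dots,\varphi_q$ vanish identically. If $q=r$, Lemma 2(i) shows that no vector occurring in an admissible pair is recovered, which contradicts density. Thus $q<r$, and the second paragraph with $\ell=q+1$ gives (9). Averaging (9) over phases gives (10). ∎

**Lemma 5:** Let $\mathcal U$ be loose and $q$-free, and let $v\in\mathcal U$. Then $p_v^{(q+1)}=0$ in each of the following cases:

i) All neighbors of $v$ in $\mathcal H$ belong to $\mathcal U$.

ii) $\mathcal H$ is a tree, and every arc entering $v$ starts in $\mathcal U$.

*Proof:* Write $p_u=p_u^{(q+1)}$.

i) Apply (10) to the pairs of Lemma 3(ii). This gives

$$\pm\varepsilon p_v+\sum_{u\in\mathcal U\setminus\{v\}}\varepsilon^{\eta_u}p_u\ge0.$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. Since every $\eta_u$ exceeds 1, we obtain $\pm p_v\ge0$.

ii) In a tree, every subset of $\mathcal N\setminus\mathcal S$ is loose, so Lemma 4 applies to every nonempty subset of $\mathcal U$. Applying (10) to the set $\{v\}$ and the pairs (7) gives $p_v\ge0$.

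For the reverse inequality, let $\mathcal T$ be the set of tails of arcs entering $v$, and use the loose set $\{v\}\cup\mathcal T$. Choose

- $V_v=1$ and $\delta_v=-\varepsilon$;
- $V_j=\varepsilon\bar\tau_e$ for each arc $e=(v\to j)$;
- $V_u=\varepsilon^4$ and $\delta_u=\varepsilon^6$ for $u\in\mathcal T$;
- $V_k=\varepsilon^2$ at every other bus.

These choices are consistent because each neighbor of $v$ is joined to it by exactly one arc.

The left side of (6) is zero on arcs leaving $v$. Every other arc with an end in $\{v\}\cup\mathcal T$ has exactly one end in $\mathcal T$. For small $\varepsilon$, its other end $k$ satisfies $w_k\ge\varepsilon^4$ and $|V_k|^2\le2w_k$. Its tail either lies in $\mathcal T$ or has $\delta=0$. Both ratios in (8) are therefore $O(\varepsilon)$, and the pair is admissible for small $\varepsilon$.

We next inspect the entries of (5).

- Entries between blocks that are not joined are $O(\varepsilon^2)$. The only larger products $V_a\bar V_b$ with $a\ne b$ come from the two ends of an arc leaving $v$.
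- An arc $e=(v\to j)$ gives $K_{vj}=-\varepsilon\tau_e$. Every other bus $b$ in the block of $j$ has $V_b=\varepsilon^2$, so $K_{vb}=O(\varepsilon^2)$.
- Arcs leaving $\mathcal T$ give entries of size $O(\varepsilon^4)$, and all remaining arcs give zero.

Together with the diagonal, this shows that $\mathbf K(\mathbf V,\delta)=-\varepsilon\mathbf D_v+O(\varepsilon^2)$. Now (9) gives $p_v\le0$. ∎

*Proof of Theorem 3:* Fix $r$ objectives that recover a dense set.

Suppose first that $\mathcal H$ is disconnected. Write $\mathbf V=\mathbf x+\mathbf y$, where $\mathbf x$ is supported on one fixed component and $\mathbf y$ on the other buses. The matrix $\mathbf x\mathbf x^*+\mathbf y\mathbf y^*$ is feasible for $\mathbf V$, and it differs from $\mathbf V\mathbf V^*$ when $\mathbf V\in\mathbb C^n_\times$. It changes the $\ell$-th objective by $-2\operatorname{Re}\{\mathbf x^*\mathbf M^{(\ell)}\mathbf y\}$. If all these functions vanish identically, no vector in $\mathbb C^n_\times$ is recovered. Otherwise the first one that does not vanish identically is negative on a nonempty open set, since it is odd in $\mathbf x$. Both cases contradict density. Hence $\mathcal H$ is connected, and $\nu\ge0$ is its cycle rank.

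i) Choose a spanning tree of $\mathcal H$, and form a set $\mathcal B$ by choosing one end of each of the $\nu$ remaining arcs. Every set disjoint from $\mathcal B$ induces a graph without cycles.

We grow a set $\mathcal R$, starting from $\mathcal S\cup\mathcal B$. To *saturate* $\mathcal R$ means to repeat the following step for as long as possible: find a bus outside $\mathcal R$ that is joined by two arcs to one component of $\mathcal H[\mathcal R]$, add it to $\mathcal R$, and *mark* it.

First saturate $\mathcal R$, and let $\mathcal U_0$ be its complement. Then, for $q=1,\dots,r$, add to $\mathcal R$ all of its neighbors in $\mathcal H$ without marking them, saturate again, and let $\mathcal U_q$ be the complement. Each $\mathcal U_q$ is loose. Every bus of $\mathcal U_{q+1}$ belongs to $\mathcal U_q$ together with all its neighbors.

The set $\mathcal U_0$ is $0$-free. By Lemma 5(i), if $\mathcal U_q$ is $q$-free and $q<r$, then $\mathcal U_{q+1}$ is $(q+1)$-free. Thus $\mathcal U_r$ is $r$-free, and Lemma 4 forces $\mathcal U_r=\emptyset$. It follows that every bus is within distance $r$ of a bus that is marked or lies in $\mathcal S\cup\mathcal B$. This holds in $\mathcal H$, and hence in $\mathcal G$.

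It remains to count the marked buses. The cycle rank of $\mathcal H[\mathcal R]$ is its number of arcs, minus its number of buses, plus its number of components. If a new bus is joined by $t$ arcs to $t'$ components, adding it raises the cycle rank by $t-t'\ge0$. For a marked bus the increase is at least 1. The final cycle rank is $\nu$, so at most $\nu$ buses are marked. Therefore

$$\gamma_r(\mathcal G)\le|\mathcal S|+|\mathcal B|+\nu\le|\mathcal S|+2\nu.$$

ii) Now $\mathcal H$ is a tree. Let $\mathcal U_q$ be the set of buses that cannot be reached from $\mathcal S$ by a directed path with at most $q$ arcs. These sets are nested and loose, and every arc entering a bus of $\mathcal U_{q+1}$ starts in $\mathcal U_q$. By induction with Lemma 5(ii), $\mathcal U_q$ is $q$-free for all $q\le r$. Lemma 4 gives $\mathcal U_r=\emptyset$. ∎

*Proof of Theorem 2:* We restrict the feasible set one face at a time, in the manner of facial reduction [13]. Fix $\mathbf V\in\mathbb C^n_\times$, and use the notation of Lemma 1. We claim that after $\ell$ stages $\mathbf V\mathbf V^*$ is still optimal, and that every optimal matrix has $\delta_k=0$ whenever $d(k)\le\ell$.

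For $\ell=0$, this is the voltmeter constraint. Assume the claim for $\ell-1$. A bus $k$ with $d(k)=\ell$ is the head of an arc $e$ whose tail $i$ has $d(i)=\ell-1$. On the current optimal set, Lemma 1 gives $\delta_k=s_e\ge0$. Stage $\ell$ minimizes the sum of these numbers, and $\mathbf V\mathbf V^*$ makes that sum zero. This proves the claim. After $r$ stages, $\delta=0$, so every $s_e$ vanishes and $\mathbf W=\mathbf V\mathbf V^*$.

For $r=1$, the same argument applies to any objective satisfying $\langle\mathbf K,\mathbf M\rangle=\sum_{k\notin\mathcal S}\mu_k\delta_k$ with all $\mu_k>0$. The identity matrix is one such objective. For another, take

$$\mathbf M=\sum_{e=(i\to j)}y_e(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^*,\qquad y_e>0.$$

This matrix is positive semidefinite, with null space spanned by $\mathbf 1_n$. By (3),

$$\langle\mathbf K,\mathbf M\rangle=\sum_{e=(i\to j)}y_e\big(\delta_j+(1-2\operatorname{Re}\tau_e)\delta_i\big).$$

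Take $y_e$ sufficiently large on arcs whose tail is in $\mathcal S$, and $y_e=1$ on the others. Every $k\notin\mathcal S$ is the head of an arc of the first kind, so every $\mu_k$ is positive. ∎

*Proof of Theorem 1:* By Theorem 3(i), every $r$-complete placement has

$$m=2n-2+|\mathcal S|+2\nu\ge2n-2+\gamma_r(\mathcal G).$$

Conversely, let $\mathcal S$ attain $\gamma_r(\mathcal G)$. For each bus $k\notin\mathcal S$, choose a neighbor $i$ in $\mathcal G$ that is closer to $\mathcal S$, and install the meter $i\to k$. The metered lines form a forest with $|\mathcal S|$ components. Extend it to a spanning tree, metering each added line at either end. This placement has $2n-2+\gamma_r(\mathcal G)$ specifications and satisfies Assumption 1. It is $r$-complete by Theorem 2. ∎

*Proof of Theorem 4:* We use a backward recursion on the tree, similar in spirit to exactness arguments for radial networks [14]. Starting from the leaves, define

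$$y_k=\mu_k+\sum_{e=(k\to j)}\sigma_ey_j.$$

If $|y_j|\le3\mu_j/2$ at every child $j$ of $k$, then

$$|y_k-\mu_k|\le b\cdot\frac32\cdot\frac{\mu_k}{4b}<\frac{\mu_k}2 .$$

By induction, every $y_k$ is positive. Let $e(k)$ be the arc entering $k\notin\mathcal S$. Since $\delta$ vanishes at the root, comparing coefficients gives

$$\sum_k\mu_k\delta_k=\sum_{k\notin\mathcal S}y_k\,s_{e(k)}.$$

By Lemma 1, this quantity is nonnegative and vanishes only for $\mathbf W=\mathbf V\mathbf V^*$. ∎

## IV. ILLUSTRATIVE EXAMPLES

All lines in this section are series impedances, so $\tau_e=1$.

**Example 1:** Consider the path with buses $1,2,3$. With a voltmeter at bus 2 and the meters $2\to1$ and $2\to3$, trace minimization recovers every vector in $\mathbb C^3_\times$.

Now use a voltmeter at bus 1 and the meters $1\to2$ and $2\to3$. There are again five specifications, and they determine every $\mathbf V\in\mathbb C^3_\times$ up to a common phase. Nevertheless, Theorem 3(ii) shows that every single objective fails on an open set. For instance, the rank-two matrix

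$$\begin{bmatrix}1&1&-1/2\\1&4/3&-2/3\\-1/2&-2/3&1/3\end{bmatrix}$$

is feasible for $\mathbf V=(1,1,-1)^{\mathrm T}$ and has trace $8/3<3$. Minimizing $W_{22}$ and then $W_{33}$ recovers all of $\mathbb C^3_\times$.

**Example 2:** For a feeder that is a path with $n\ge3$ buses, (4) equals $2n-2+\lceil n/(2r+1)\rceil$. In particular, the unweighted trace succeeds with $\lceil n/3\rceil$ voltmeters.

Suppose instead that there is a single voltmeter at bus 1, with meters $k\to k+1$. Suppose that the diagonal objective with entries $\mu_k$ recovers every vector with entries $\pm1$. Adding $\mathbf e_n\mathbf e_n^*$ preserves feasibility, so $\mu_n>0$.

For $2\le k<n$, let the first $k$ entries of $\mathbf V$ be $1$ and the others $-1$. For $t>0$, put

$$\mathbf y=\mathbf e_k+\frac{t-1}{t+1}\sum_{j>k}\mathbf e_j,\qquad\mathbf x=\mathbf y+\sum_{j<k}\mathbf e_j.$$

The matrix $\mathbf x\mathbf x^*+t\,\mathbf y\mathbf y^*$ is feasible for $\mathbf V$. It changes the objective by

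$$t\Big(\mu_k-3\sum_{j>k}\mu_j\Big)+O(t^2).$$

Hence $\mu_k\ge3\sum_{j>k}\mu_j$, and consequently $\mu_2/\mu_n\ge3\cdot4^{n-3}$. Even at unit magnitudes, the extra voltmeters thus replace an exponential spread of diagonal weights.

**Example 3:** Formula (4) does not extend to injection meters. Let all lines have the same admittance. Join a hub $h$ to buses $a_1,\dots,a_k$, join each $a_t$ to a bus $b_t$, and attach one leaf to each $a_t$ and each $b_t$. Then $n=4k+1$ and $\gamma=2k$.

Put voltmeters at $h$ and at every $b_t$. Install the meters $b_t\to a_t$ and $a_t\to h$, and a meter directed toward each leaf. Also specify the complex injection at $h$.

Lemma 1 gives $\delta_{a_t}\ge0$, while the injection equation and (3) give $\sum_t\delta_{a_t}=0$. Thus every $\delta_{a_t}$ vanishes. Trace minimization then fixes the leaves and recovers all of $\mathbb C^n_\times$, as in Theorem 2. This uses $2n-2+(k+3)$ specifications, which is fewer than $2n-2+\gamma$ when $k\ge4$.

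**Remark 1:** Such savings are limited when the flow meters already connect the network. Suppose that each bus has at most $\Delta$ lines, that there are no bus shunts, and that $r$ objectives recover a dense set after $p$ complex injections are added. Each injection is a sum of at most $\Delta$ line flows. Specifying those flows separately can only shrink the feasible set, which preserves recovery. Theorem 3(i) then gives $|\mathcal S|+2\nu+2\Delta p\ge\gamma_r$, and hence $m\ge2n-2+\gamma_r/\Delta$.

## V. CONCLUSIONS

For voltmeters and line flow meters that report complex power, recovering a dense set of voltage vectors with $r$ fixed linear objectives takes exactly $2n-2+\gamma_r$ specifications. The line parameters do not affect this number. For a single SDP, the trace already attains it, so no design of the objective can reduce the redundancy further. With $n-1$ flow meters, success is characterized by connectivity and directed distance from the voltmeters. We have not determined the exact minimum when injections, or flows with only one measured component, may also be specified.

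## REFERENCES

[1] R. Madani, J. Lavaei, and R. Baldick, "Convexification of power flow problem over arbitrary networks," in *Proc. IEEE Conf. Decision and Control*, 2015.

[2] R. Madani, J. Lavaei, and R. Baldick, "Convexification of power flow equations in the presence of noisy measurements," *IEEE Trans. Autom. Control*, vol. 64, no. 8, 2019.

[3] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," arXiv:1710.04287.

[4] Y. Zhang, R. Madani, and J. Lavaei, "Conic relaxations for power system state estimation with line measurements," arXiv:1704.00133.

[5] I. Guzel, A. D. McRae, and R. Y. Zhang, "Spectral initialization and certification for power system angle estimation," arXiv:2607.06762, 2026.

[6] E. J. Candès, Y. C. Eldar, T. Strohmer, and V. Voroninski, "Phase retrieval via matrix completion," *SIAM J. Imaging Sci.*, vol. 6, no. 1, 2013.

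[7] L. Demanet and V. Jugnon, "Convex recovery from interferometric measurements," *IEEE Trans. Comput. Imaging*, vol. 3, no. 2, 2017.

[8] A. Cosse and L. Demanet, "Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation," arXiv:1801.00368.

[9] T. W. Haynes, S. M. Hedetniemi, S. T. Hedetniemi, and M. A. Henning, "Domination in graphs applied to electric power networks," *SIAM J. Discrete Math.*, vol. 15, no. 4, 2002.

[10] O. Ore, *Theory of Graphs*. American Mathematical Society, 1962.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[12] D. Drusvyatskiy, G. Pataki, and H. Wolkowicz, "Coordinate shadows of semi-definite and Euclidean distance matrices," arXiv:1405.2037.

[13] D. Drusvyatskiy and H. Wolkowicz, "The many faces of degeneracy in conic optimization," arXiv:1706.03705.

[14] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Trans. Autom. Control*, vol. 60, no. 1, 2015.
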